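# A short proof of the optimality condition and lower bound for $l_p$-regularization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Every global minimizer of an $l_p$-regularized least squares problem, $0<p<1$, is a fixed point of a thresholding operator, and its nonzero entries obey a sharp lower bound. We give a short, self-contained proof of this theorem in the full form stated by Jiao, Chen and Yin. One application of the arithmetic–geometric mean inequality gives a piecewise linear function that lies below the scalar objective and touches it at exactly three points. Comparison with these points yields the threshold, the values at the threshold and the lower bound together. The sparsity criterion and the subsequential convergence of iterative thresholding follow in a few lines.

**Keywords:** $l_p$-regularization, Optimality condition, Lower bound, Thresholding operator, Arithmetic–geometric mean inequality

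**Mathematics Subject Classification:** 90C26, 90C46

## Background

We consider the problem

$$\min_{s\in\mathbb R^n} f_\lambda(s):=\|As-b\|_2^2+\lambda\|s\|_p^p,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has columns $A_1,\dots,A_n$, $b\in\mathbb R^m$, $\lambda>0$, $0<p<1$ and $\|s\|_p^p=\sum_i|s_i|^p$. Chen et al. (2010) bounded the nonzero entries of its local minimizers away from zero, and Xu et al. (2012) gave a thresholding representation of its global minimizers for $p=1/2$. The main theorem of Jiao et al. (2016, Theorem 3) gives such a representation for every $p$, together with an exact lower bound. Closely related conditions appear in Ito and Kunisch (2014), Marjanovic and Solo (2014) and Bredies et al. (2015).

The difficulty lies in a nonconvex problem in one variable. Its threshold already occurs in Knight and Fu (2000). Its solution is usually derived by studying the stationary points, as in Marjanovic and Solo (2012) and Chen et al. (2016); the recent paper of Shen and Yu (2026) quotes the latter. Jiao et al. import an implicit-function analysis from Chen et al. (2014) and then pass through a vector proximal problem and a surrogate functional. The shortest earlier route known to us, essentially that of Ito and Kunisch, varies one coordinate at a time and combines the stationarity equation with a comparison of function values.

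We keep the reduction to one coordinate and replace the study of stationary points by one inequality. The closest precedent is Natemeyer and Wachsmuth (2020, Lemma 3.5), who use a minorant proportional to $|t|$ to decide when zero solves the scalar problem. They obtain a lower bound for nonzero solutions separately, using a second-order condition in the $l_p$ case. Our observation is that the *equality cases* of the best such minorant also supply the rest of the theorem. The contribution is this proof; the theorem and its constants are known.

The "Technical preliminaries" section solves the scalar problem, and the "Lower bound and optimality conditions" section deduces the main theorem. The two sections after that recover the results on sparsity and on iterative thresholding.

## Technical preliminaries

We first fix the notation needed to state the theorem. For $\mu>0$, put

$$\nu:=\lambda\mu,\qquad L:=[\nu(1-p)]^{1/(2-p)},\qquad r^*:=\frac{2-p}{2(1-p)}\,L,$$

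and for $r,t\in\mathbb R$ let

$$g_r(t):=t^2-2rt+\nu|t|^p .$$

For $t>0$, the equation $g_r'(t)=0$ reads $\varphi(t)=r$, where $\varphi(t):=t+\frac{\nu p}{2}t^{p-1}$. Set $\bar s:=(p/2)^{1/(2-p)}L<L$. For $r>r^*$, let $h_{\nu,p}(r)$ denote the root of this equation in $(\bar s,\infty)$, as in Jiao et al. (2016). This root exists, is unique and exceeds $L$, because $\varphi'(t)=1-(\bar s/t)^{2-p}>0$ on that interval, $\varphi(L)=r^*$, and $\varphi(t)\to\infty$ as $t\to\infty$.

**Definition 1** The *$p$ thresholding function* is the set-valued map

$$h_\nu(r):=\begin{cases}\{0\}, & |r|<r^*,\\ \{0,\ \operatorname{sign}(r)L\}, & |r|=r^*,\\ \{\operatorname{sign}(r)\,h_{\nu,p}(|r|)\}, & |r|>r^*.\end{cases}\tag{2}$$

We use the weighted arithmetic–geometric mean inequality: if $a,c\ge0$ and $0<\theta<1$, then $\theta a+(1-\theta)c\ge a^\theta c^{1-\theta}$, with equality exactly when $a=c$.

**Lemma 1** *Let $v_r(t):=2r^*|t|-2rt$. Then $v_r(t)\le g_r(t)$, with equality exactly when $t\in\{0,L,-L\}$.*

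*Proof* Put $u=|t|/L$. Since $\nu=L^{2-p}/(1-p)$,

$$g_r(t)-v_r(t)=2r^*L\left(\frac{1-p}{2-p}\,u^2+\frac1{2-p}\,u^p-u\right).$$

The geometric mean of $u^2$ and $u^p$ with the displayed weights is $u$. So the bracket is nonnegative, and it vanishes exactly when $u^2=u^p$, that is, when $u\in\{0,1\}$. □

**Proposition 1** *If $x$ minimizes $g_r$ over $\mathbb R$, then $x\in h_\nu(r)$, and either $x=0$ or $|x|\ge L$.*

*Proof* Since $g_{-r}(-t)=g_r(t)$, we may assume $r\ge0$.

If $r\le r^*$, then $v_r$ is nonnegative, so

$$0\le v_r(x)\le g_r(x)\le g_r(0)=0.$$

Thus $v_r(x)=0$, and $x\in\{0,\pm L\}$ by Lemma 1. As $v_r(\pm L)=2(r^*\mp r)L$, either $x=0$, or $x=L$ and $r=r^*$.

If $r>r^*$, then $v_r$ is strictly decreasing on $\mathbb R$, and

$$v_r(x)\le g_r(x)\le g_r(L)=v_r(L).$$

Thus $x\ge L$. Finally, $g_r'(x)=0$, so $x=h_{\nu,p}(r)$. □

## Lower bound and optimality conditions

**Definition 2** The *vector $p$ thresholding operator* is $H_\nu(z):=h_\nu(z_1)\times\dots\times h_\nu(z_n)$. We also write $B_\mu(s):=s+\mu A^T(b-As)$.

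For $s,d\in\mathbb R^n$ and $z=B_\mu(s)$, we have

$$\mu\,[f_\lambda(s+d)-f_\lambda(s)]=\sum_{i=1}^n\big[g_{z_i}(s_i+d_i)-g_{z_i}(s_i)\big]-\|d\|_2^2+\mu\|Ad\|_2^2.\tag{3}$$

Indeed, both sides expand to $\mu\|Ad\|_2^2+2\langle d,s-z\rangle+\nu(\|s+d\|_p^p-\|s\|_p^p)$.

**Theorem 1** *Let $0<\mu\le\|A\|^{-2}$, or more generally let $\mu>0$ satisfy $\mu\|A_i\|_2^2\le1$ for all $i$. Then every global minimizer $s^*$ of (1) satisfies*

$$s^*\in H_{\lambda\mu}(B_\mu(s^*)).\tag{4}$$

*That is, each $s_i^*$ is given by (2) with $r=[B_\mu(s^*)]_i$. Moreover, if $|s_i^*|<L=[\lambda\mu(1-p)]^{1/(2-p)}$, then $s_i^*=0$.*

*Proof* Fix $i$, and put $x=s_i^*$ and $r=[B_\mu(s^*)]_i$. For $t\in\mathbb R$, apply (3) with $s=s^*$ and $d=(t-x)e_i$, where $e_i$ is the $i$th unit vector. The left side is nonnegative, so

$$g_r(t)-g_r(x)\ge(1-\mu\|A_i\|_2^2)(t-x)^2\ge0.$$

Hence $x$ minimizes $g_r$, and Proposition 1 gives both assertions. □

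**Remark 1** Theorem 1 contains all of Theorem 3 of Jiao et al. (2016), who write (4) as an equality with the alternatives "$\pm L$ or $0$" at the threshold. The weaker hypothesis on $\mu$ is a known benefit of working coordinatewise. The bound $L$ is attained: for $m=n=1$, $A=\mu^{-1/2}$ and $b=\mu^{-1/2}r^*$, we have $\mu f_\lambda=g_{r^*}+(r^*)^2$, whose minimizers are $0$ and $L$ by Lemma 1.

**Remark 2** Even in its shortest form, the argument by stationarity has four scalar steps. For $r\ge0$, one

1. excludes negative minimizers;
2. eliminates $r$ between $g_r'(x)=0$ and $g_r(x)\le0$ to bound a positive minimizer by $L$ from below;
3. carries this bound through $\varphi$ to settle the cases $r<r^*$ and $r=r^*$;
4. excludes the minimizer $0$ when $r>r^*$.

Here Lemma 1 and the two displayed comparisons in Proposition 1 do all of this. Stationarity enters only in the last sentence of that proof, to name the root. As a result, the lower bound holds for every vector, stationary or not, whose objective value cannot be reduced by replacing one entry with $0$, $L$ or $-L$.

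## Choosing the parameter $\lambda$ for sparsity

Theorem 4 of Jiao et al. (2016) now follows by their comparison with the zero vector.

**Theorem 2** *Let $\mu$ be as in Theorem 1, let $1\le k\le n$, and suppose that*

$$\lambda\ge k^{(p-2)/2}[\mu(1-p)]^{-p/2}\|b\|_2^{2-p}.$$

*Then every global minimizer of (1) has fewer than $k$ nonzero entries. For $k=1$, the zero vector is the unique global minimizer.*

*Proof* The hypothesis is equivalent to $k\lambda L^p\ge\|b\|_2^2$. Suppose that a global minimizer $s^*$ has at least $k$ nonzero entries. Then $As^*\ne b$, since otherwise $\tau\mapsto f_\lambda(\tau s^*)$ would have derivative $\lambda p\|s^*\|_p^p>0$ at $\tau=1$. Theorem 1 therefore gives

$$f_\lambda(s^*)>k\lambda L^p\ge\|b\|_2^2=f_\lambda(0),$$

a contradiction. A minimizer exists because $f_\lambda$ is continuous and coercive, so the last assertion follows. □

## Iterative thresholding algorithm and its convergence

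Starting from any $s^0\in\mathbb R^n$, consider the iteration

$$s^{k+1}\in H_{\lambda\mu}(B_\mu(s^k)),\tag{5}$$

with arbitrary choices at the threshold. The standard descent argument gives the following form of Theorem 5 of Jiao et al. (2016).

**Theorem 3** *If $0<\mu<\|A\|^{-2}$, then every accumulation point $s^*$ of a sequence satisfying (5) is a fixed point in the sense of (4).*

*Proof* Every element of $h_\nu(r)$ minimizes $g_r$. For $|r|\ne r^*$, this follows from Proposition 1, since $g_r$ is continuous and coercive and $h_\nu(r)$ is a singleton. For $|r|=r^*$, Lemma 1 shows that $g_r$ is nonnegative and vanishes on $h_\nu(r)$.

Consequently, (3) gives

$$(1-\mu\|A\|^2)\,\|s^{k+1}-s^k\|_2^2\le\mu\,[f_\lambda(s^k)-f_\lambda(s^{k+1})].$$

Summing and using $f_\lambda\ge0$, we get $s^{k+1}-s^k\to0$. So if $s^{k_j}\to s^*$, then also $s^{k_j+1}\to s^*$. For each $i$ and $t$, pass to the limit in

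$$g_{[B_\mu(s^{k_j})]_i}\big(s_i^{k_j+1}\big)\le g_{[B_\mu(s^{k_j})]_i}(t).$$

This shows that $s_i^*$ minimizes $g_{[B_\mu(s^*)]_i}$, and Proposition 1 yields (4). □

**Remark 3** The algorithm of Jiao et al. always selects $0$ at the threshold. Theorem 3 covers its iterates, but "fixed point" must be understood as in (4), because a limit need not be fixed by that single-valued rule.

For example, take $m=n=1$, $A=1$, $b=2$, $\lambda=4$ and $p=\mu=\frac12$. Then $L=1$, $r^*=\frac32$ and $B_\mu(s)=1+s/2$. If $s^k>1$, then $s^{k+1}>1$ and $\varphi(s^{k+1})-\varphi(1)=\frac12(s^k-1)$. Since $\varphi'\ge\frac34$ on $[1,\infty)$,

$$0<s^{k+1}-1\le\tfrac23(s^k-1).$$

Thus $s^k\to1$ whenever $s^0>1$. However, $B_\mu(1)=r^*$, so the single-valued rule sends $1$ to $0$.

## Conclusion

The fixed point condition and the exact lower bound for (1) both come from the inequality $t^2+\lambda\mu|t|^p\ge2r^*|t|$. Its best constant determines the threshold, and its nonzero equality points $\pm L$ determine the lower bound. Varying one coordinate transfers these facts to every global minimizer.

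## References

Bredies K, Lorenz DA, Reiterer S (2015) Minimization of non-smooth, non-convex functionals by iterative thresholding. J Optim Theory Appl 165:78–112

Chen F, Shen L, Suter BW (2016) Computing the proximity operator of the $\ell_p$ norm with $0<p<1$. IET Signal Process 10:557–565

Chen X, Xu F, Ye Y (2010) Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. SIAM J Sci Comput 32:2832–2852

Chen YQ, Xiu NH, Peng DT (2014) Global solutions of non-Lipschitz $S_2$-$S_p$ minimization over the positive semidefinite cone. Optim Lett 8:2053–2064

Ito K, Kunisch K (2014) A variational approach to sparsity optimization based on Lagrange multiplier theory. Inverse Probl 30:015001

Jiao H, Chen Y, Yin J (2016) Optimality condition and iterative thresholding algorithm for $l_p$-regularization problems. SpringerPlus 5:1873

Knight K, Fu W (2000) Asymptotics for lasso-type estimators. Ann Stat 28:1356–1378

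Marjanovic G, Solo V (2012) On $l_q$ optimization and matrix completion. IEEE Trans Signal Process 60:5714–5724

Marjanovic G, Solo V (2014) $l_q$ sparsity penalized linear regression with cyclic descent. IEEE Trans Signal Process 62:1464–1475

Natemeyer C, Wachsmuth D (2020) A proximal gradient method for control problems with nonsmooth and nonconvex control cost. arXiv:2007.11426

Shen L, Yu J (2026) Exact series and error-controlled evaluation of the nonconvex $\ell_p$ proximity operator. arXiv:2606.31951

Xu Z, Chang X, Xu F, Zhang H (2012) $L_{1/2}$ regularization: a thresholding representation theory and a fast solver. IEEE Trans Neural Netw Learn Syst 23:1013–1027
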